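# Pareto Minimizers under a Palais–Smale Condition with Convergent Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Mordukhovich proved that an epiclosed set-valued mapping between Asplund spaces has a weak Pareto minimizer if the ordering cone is solid and the mapping is quasibounded from below and satisfies limiting monotonicity and the subdifferential Palais–Smale condition. We show that, on unbounded domains, their other hypotheses force the cone to be solid. We therefore weaken the Palais–Smale condition, testing only sequences whose multipliers converge in norm. For every closed convex cone that is not a subspace, this condition and their remaining hypotheses give Pareto minimizers satisfying the exact Fermat rule, and the values of these minimizers dominate a dense subset of the upper image. If the image space is reflexive and the cone is normal, limiting monotonicity can be dropped. It then suffices to test sequences whose values also converge in norm and whose limit multiplier lies slightly above a prescribed positive functional. An example shows that, for general cones, constant multipliers are not enough.

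2020 Mathematics Subject Classification. 90C29, 90C46, 49J53, 58E30.

Key words. Set-valued optimization, existence of Pareto minimizers, Palais–Smale condition, nonsolid ordering cones, smooth variational principle, Fermat rule.

## 1. Introduction

We study the existence of solutions to the problems

$$\text{(P)}\qquad \text{minimize}\quad F(x)\quad\text{subject to}\quad x\in X,$$

$$\text{(CP)}\qquad \text{minimize}\quad F(x)\quad\text{subject to}\quad x\in \Omega.$$

Here $F\colon X\rightrightarrows Z$ acts between Asplund spaces and has nonempty domain, and $\Omega\subset X$ is closed. The space $Z$ is ordered by a closed convex cone $\Theta$ that is not a subspace: $z_1\le z_2$ means $z_2-z_1\in\Theta$. A point $\bar z\in A\subset Z$ is *Pareto minimal* in $A$ if
$$A\cap(\bar z-\Theta)\subset \bar z+\Theta.$$
For a pointed cone this says that $A\cap(\bar z-\Theta)=\{\bar z\}$. A pair $(\bar x,\bar z)\in\operatorname{gph}F$ is a *Pareto minimizer* if $\bar z$ is Pareto minimal in $F(X)$. When $\Theta$ is solid, the pair is a *weak minimizer* if $F(X)\cap(\bar z-\operatorname{int}\Theta)=\emptyset$.

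Our starting point is the existence theorem of Bao and Mordukhovich [2, Theorem 5.1]. Its terms are recalled in Section 3.

> *If $\Theta$ is solid, and $F$ is epiclosed, is quasibounded from below, and satisfies the limiting monotonicity and subdifferential Palais–Smale conditions, then $F$ has a weak minimizer.*

Versions for relative Pareto minimizers, defined through relative interiors of $\Theta$, appear in [1]. For mappings from $\mathbb R^n$ to $\mathbb R^m$ with the componentwise order, Pareto minimizers were obtained under Palais–Smale conditions by Kim, Pham and Tuyen [15] for polynomial data, and by Kim, Mordukhovich, Pham and Tuyen [14] for locally Lipschitz data. More recent results for finitely many criteria are given in [12, 17].

A main motivation of [2] is to cover cones with empty interior, such as the positive cones of $\ell^q$ and $L^q$. Deleting the word "solid" from the theorem above does little toward this goal. We prove in Theorem 6.1 that an epiclosed, quasibounded mapping with unbounded domain can satisfy the subdifferential Palais–Smale condition *only if the cone is solid*. The compactness condition itself has to be weakened.

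That condition tests almost stationary sequences with arbitrary unit multipliers $z_k^*$. In infinite dimensions these multipliers need not have a norm cluster point. We test only sequences whose multipliers *converge in norm* to a nonzero limit, and obtain the following results for epiclosed $F$.

- **General cones** (Theorem 5.2 and Corollary 5.3). Suppose that the weakened condition holds and that $F(X)+\Theta$ is not dense in $Z$. Then $F$ has a weak minimizer if $\Theta$ is solid, and a Pareto minimizer if $F$ satisfies limiting monotonicity. For quasibounded $F$, it is enough to consider limit multipliers near one prescribed nonzero positive functional.
- **Normal cones in reflexive image spaces** (Theorem 5.4). For quasibounded $F$, Pareto minimizers exist without limiting monotonicity. Compactness is needed only when the values also converge in norm and the limit multiplier lies near *and above* a prescribed positive functional that does not vanish identically on $\Theta$. In $\ell^q$ and $L^q[0,1]$ with $1<q<\infty$, only strictly positive limit multipliers therefore need to be considered.

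In both cases the minimizers found satisfy the exact Fermat rule for the regular subdifferential, with no assumption of sequential normal compactness (SNC).

Section 2 collects the tools we need. Section 3 introduces the new conditions and proves a smooth variational principle with increasing perturbations. Section 4 gives Fermat rules at values not yet known to be attained, and Section 5 contains the existence theorems. Section 6 shows how restrictive the earlier condition is and examines the sharpness of ours. Section 7 treats (CP), with an example in which no strictly positive linear scalarization has a solution.

## 2. Tools from variational analysis

All spaces are real and, except in Remark 6.4, Asplund. Products carry the sum norm, and $\mathbb B$, $\mathbb B^*$ denote closed unit balls. Put
$$\Theta^+:=\{z^*\in Z^*\mid \langle z^*,\theta\rangle\ge0\ \text{for all }\theta\in\Theta\},\qquad p(z):=\operatorname{dist}(z,-\Theta).$$
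A function $g\colon Z\to\mathbb R$ is *increasing* if $z_1\le z_2$ implies $g(z_1)\le g(z_2)$. The derivative of such a function, where it exists, lies in $\Theta^+$. The function $p$ is convex, increasing and $1$-Lipschitz, and $p(z)=\inf\{\|a\|\mid z\le a\}$.

The epigraph, the level sets and the *upper image* of $F$ are
$$\operatorname{epi}F:=\{(x,z)\mid z\in F(x)+\Theta\},\qquad \operatorname{lev}(F;z):=\{x\mid (x,z)\in\operatorname{epi}F\},$$
$$V:=\operatorname{cl}\big(F(X)+\Theta\big).$$
Note that $V+\Theta=V$.

**Definition 2.1** (Regular normals and subdifferentials). The regular normal cone to a set $A$ at $a\in A$ is
$$\widehat N(a;A):=\Big\{a^*\ \Big|\ \limsup_{A\ni u\to a}\frac{\langle a^*,u-a\rangle}{\|u-a\|}\le0\Big\}.$$
For $(x,z)\in\operatorname{epi}F$ and $z^*\in Z^*$, set
$$\widehat\partial F(x,z)(z^*):=\{x^*\mid (x^*,-z^*)\in\widehat N((x,z);\operatorname{epi}F)\},$$
and let $\widehat\partial F(x,z)$ be the union of these sets over $\|z^*\|=1$. A pair $(x,v)\in\operatorname{gph}F$ is *stationary with multiplier* $z^*\neq0$ if $0\in\widehat\partial F(x,v)(z^*)$.

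Regular normals are limiting normals, so stationarity implies the conclusion of the exact Fermat rule in [2, Theorem 4.1].

Let $f\colon X\to Z$ be Fréchet differentiable, and let $f_\Omega$ equal $\{f(x)\}$ on $\Omega$ and $\emptyset$ elsewhere. The definitions give
$$\widehat\partial f_\Omega(x,f(x))(z^*)=\nabla f(x)^*z^*+\widehat N(x;\Omega)\qquad(x\in\Omega,\ z^*\in\Theta^+).\tag{1}$$

**Lemma 2.2** (Normals and the order). *Let $A+C\subset A$ for a convex cone $C$. For $a\in A$ and $c\in C$ we have*
$$\widehat N(a+c;A)\subset\widehat N(a;A)\subset -C^+.$$
*In particular, $\widehat\partial F(x,z)(z^*)\subset\widehat\partial F(x,v)(z^*)$ whenever $v\in F(x)$ and $v\le z$. Both sets are empty unless $z^*\in\Theta^+$.*

*Proof.* If $u\to a$ in $A$, then $u+c\to a+c$ in $A$. This gives the first inclusion. The second follows by taking $u=a+tc'$ with $c'\in C$ and $t\downarrow0$. For the last assertions, which are also recorded in [2, Section 2], take $A=\operatorname{epi}F$ and $C=\{0\}\times\Theta$. ■

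We use three published results.

- **Ekeland's principle** [10]. Let $\varphi$ be lower semicontinuous on a complete metric space, and let $\varphi(a)\le\inf\varphi+\varepsilon<\infty$. Then some $\hat a$ with $d(\hat a,a)\le\varepsilon$ minimizes $\varphi+d(\cdot,\hat a)$.
- **The fuzzy sum rule** [18, Theorem 2.33]. Let $\hat a$ be a local minimizer of a continuous convex function $\varphi$ on a closed subset $A$ of an Asplund space. For each $\eta>0$ there are $a\in A$ and $a'$, both within $\eta$ of $\hat a$, such that $0\in\partial\varphi(a')+\widehat N(a;A)+\eta\mathbb B^*$.
- **Density of normals** [18, Corollary 2.21]. If $A$ is a closed subset of an Asplund space, the points $a\in A$ with $\widehat N(a;A)\ne\{0\}$ are dense in $\operatorname{bd}A$.

It is convenient to combine the first two.

**Lemma 2.3** (Normals near approximate minimizers). *Let $A\subset X\times Z$ be closed, let $(u,w)\in A$, and let $g\colon Z\to\mathbb R$ be continuous and convex. Let $\varepsilon,a,b>0$ and $\varepsilon/b<r\le\infty$, and suppose that*
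$$g(w)\le g(z)+\varepsilon\quad\text{for all }(x,z)\in A\text{ with }\|z-w\|\le r.$$
*Then for every $\eta>0$ there are $(x,z)\in A$, $z'\in Z$ and $(x^*,-z^*)\in\widehat N((x,z);A)$ such that*
$$\|x-u\|\le\frac\varepsilon a+\eta,\qquad \|z-w\|\le\frac\varepsilon b+\eta,\qquad\|z'-z\|\le\eta,$$
$$\|x^*\|\le a+\eta,\qquad \operatorname{dist}(z^*,\partial g(z'))\le b+\eta.$$

*Proof.* Apply Ekeland's principle on $\{(x,z)\in A\mid\|z-w\|\le r\}$ with the metric induced by the norm $a\|x\|+b\|z\|$. We obtain $(\hat x,\hat z)$ with $a\|\hat x-u\|+b\|\hat z-w\|\le\varepsilon$ that minimizes
$$\varphi(x,z):=g(z)+a\|x-\hat x\|+b\|z-\hat z\|$$
on this set. Since $\|\hat z-w\|<r$, it is a local minimizer of $\varphi$ on $A$. Now use the fuzzy sum rule with parameter $\eta/2$ and the inclusion $\partial\varphi(x',z')\subset a\mathbb B^*\times(\partial g(z')+b\mathbb B^*)$. ■

## 3. Palais–Smale conditions and a variational principle

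We first recall the hypotheses of [2].

**Definition 3.1** (Properties of set-valued mappings).

(i) $F$ is *epiclosed* if $\operatorname{epi}F$ is closed.

(ii) A subset of $Z$ is *quasibounded* (from below) if it lies in $M+\Theta$ for some bounded set $M$. The mapping $F$ is quasibounded if $F(X)$ is.

(iii) $F$ satisfies *limiting monotonicity* if, whenever $(x_k,z_k)\in\operatorname{gph}F$, $x_k\to\bar x\in\operatorname{dom}F$ and $z_{k+1}\le z_k$ for all $k$, some Pareto minimal point $\bar z$ of $F(\bar x)$ satisfies $\bar z\le z_k$ for all $k$.

(iv) $F$ satisfies the *subdifferential Palais–Smale condition* if $\{x_k\}$ has a convergent subsequence whenever there are a quasibounded sequence $v_k\in F(x_k)$ and elements $x_k^*\in\widehat\partial F(x_k,v_k)$ with $\|x_k^*\|\to0$.

Property (iii) is automatic for epiclosed single-valued mappings.

**Definition 3.2** (Palais–Smale conditions with convergent multipliers). Let $\bar z^*\in\Theta^+\setminus\{0\}$. A sequence $(x_k,v_k)\in\operatorname{gph}F$ is *$\bar z^*$-critical* if there are $z_k^*\in Z^*$ and $x_k^*\in\widehat\partial F(x_k,v_k)(z_k^*)$ such that
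$$\|z_k^*-\bar z^*\|\to0\qquad\text{and}\qquad(1+\|x_k\|)\|x_k^*\|\to0.\tag{2}$$

(i) We write $\bar z^*\in\mathcal P(F)$ if $\{x_k\}$ has a convergent subsequence for every $\bar z^*$-critical sequence such that $p(v_k-\bar z)\to0$ for some $\bar z\in Z$.

(ii) We write $\bar z^*\in\mathcal P_0(F)$ if $\{x_k\}$ has a convergent subsequence for every $\bar z^*$-critical sequence such that $\{v_k\}$ converges in norm.

The weight in (2) is that of Cerami [7]. Clearly $\mathcal P(F)\subset\mathcal P_0(F)$. Dividing $x_k^*$ and $z_k^*$ by $\|z_k^*\|$ shows that
$$F\text{ is quasibounded and satisfies Definition 3.1(iv)}\ \Longrightarrow\ \mathcal P(F)=\Theta^+\setminus\{0\}.\tag{3}$$

The rest of this section prepares for Theorem 5.4. The cone $\Theta$ is *normal* if there is $\kappa>0$ such that $0\le a\le b$ implies $\|a\|\le\kappa\|b\|$. The positive cone of a Banach lattice is normal.

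**Lemma 3.3** (One-sided distances in reflexive spaces). *Let $Z$ be reflexive.*

(i) *If the norm of $Z$ is Fréchet differentiable away from the origin, then*
$$\omega(z):=\sqrt{1+p(z)^2}-1$$
*is nonnegative, convex, increasing, $1$-Lipschitz and Fréchet differentiable, and $\omega(0)=0$.*

(ii) *If $\Theta$ is normal, then every quasibounded sequence $\{z_n\}$ with $\sum_np(z_{n+1}-z_n)<\infty$ converges in norm.*

*Proof.* (i) Only differentiability needs an argument. Given $z$, reflexivity provides $\theta\in\Theta$ with $p(z)=\|z+\theta\|$. The continuous convex function $p^2$ lies below the Fréchet differentiable function $\|\cdot+\theta\|^2$ and agrees with it at $z$. Hence $p^2$, and so $\omega$, is Fréchet differentiable at $z$.

(ii) Choose $a_n\ge z_{n+1}-z_n$ with $\sum\|a_n\|<\infty$, and put $y_n:=z_n+\sum_{j\ge n}a_j$. Then $y_{n+1}\le y_n$, and $y_n\ge c_n$ for some bounded sequence $\{c_n\}$. Since $0\le y_1-y_n\le y_1-c_n$, normality shows that $\{y_n\}$ is bounded.

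The remaining argument is classical. A weak cluster point $y$ of $\{y_n\}$ satisfies $y\le y_n$ for all $n$. Given $\eta>0$, Mazur's theorem provides a convex combination $s$ of some $y_1,\dots,y_N$ with $\|s-y\|\le\eta$. For $n\ge N$ we have $0\le y_n-y\le s-y$, and so $\|y_n-y\|\le\kappa\eta$. Thus $y_n\to y$, and therefore $z_n\to y$. ■

**Theorem 3.4** (Smooth variational principle with increasing perturbations). *Let $Z$ be reflexive, let $\Theta$ be normal, and let $A\subset Z$ be nonempty, closed and quasibounded. Let $g_0\colon Z\to\mathbb R$ be convex, increasing and Fréchet differentiable, and let $\varepsilon>0$. Then there are $\bar z\in A$ and a convex, increasing, Fréchet differentiable, $\varepsilon$-Lipschitz function $h\colon Z\to\mathbb R$ such that:*

(a) $g_0(\bar z)\le\inf_Ag_0+\varepsilon$;

(b) *$\bar z$ minimizes $g_0+h$ on $A$, and every minimizing sequence converges to $\bar z$ in norm.*

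*Proof.* A reflexive space has an equivalent Fréchet smooth norm [9, Chapter VII]. We work with such a norm, scaled so that it does not exceed the original one. This does not weaken the conclusion. Let $\omega$ be as in Lemma 3.3, and put $\mu_n:=2^{-n}\varepsilon$. The function $g_0$ is bounded below on $A$, because $g_0\ge g_0(0)+\langle\nabla g_0(0),\cdot\rangle$ and $\nabla g_0(0)\in\Theta^+$.

*Step 1. Construction.* Take any $z_0\in A$ and set $\beta_{-1}:=\infty$. Suppose that $g_n$, $z_n$ and $\beta_{n-1}>m_n:=\inf_Ag_n$ are given. Choose $\beta_n$ with
$$m_n<\beta_n<\beta_{n-1},\qquad\beta_n\le m_n+4^{-n}\mu_{n+1},$$
and put $D_n:=\{z\in A\mid g_n(z)<\beta_n\}$. By the triangle inequality there is $z_{n+1}\in D_n$ with
$$\|z_{n+1}-z_n\|\ge\tfrac13\min\{1,\operatorname{diam}D_n\}.\tag{4}$$
Define $g_{n+1}:=g_n+\mu_{n+1}\,\omega(\cdot-z_{n+1})$. Then $m_n\le m_{n+1}\le g_n(z_{n+1})<\beta_n$, so the construction continues. The sets $D_n$ decrease. The sequences $\{m_n\}$ and $\{\beta_n\}$ have a common limit $m$, and $m<\beta_n$ for all $n$.

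*Step 2. Convergence.* Since $z_{n+2}\in D_{n+1}$, we have
$$m_n+\mu_{n+1}\omega(z_{n+2}-z_{n+1})\le g_{n+1}(z_{n+2})<\beta_n\le m_n+4^{-n}\mu_{n+1}.$$
The identity $p^2=2\omega+\omega^2$ now gives $p(z_{n+2}-z_{n+1})\le2^{1-n}$. By Lemma 3.3(ii), $z_n\to\bar z\in A$. Consequently $\bar z\in\operatorname{cl}D_n$ for all $n$, and (4) forces $\operatorname{diam}D_n\to0$.

*Step 3. The perturbation.* Put $h:=\sum_{n\ge1}\mu_n\omega(\cdot-z_n)$. The series converges because $\{z_n\}$ is bounded, and $h$ is convex, increasing and $\varepsilon$-Lipschitz. It is Fréchet differentiable because each term is, and the Lipschitz constants of the tails tend to zero.

Let $g:=g_0+h$, so that $g_n\uparrow g$. Then $g\ge m$ on $A$. The inequalities $g_n(\bar z)\le\beta_n$ give $g(\bar z)=m$, and the case $n=0$ gives (a). Finally, let $v_k\in A$ and $g(v_k)\to m$. For each $n$ we eventually have $g_n(v_k)\le g(v_k)<\beta_n$, that is, $v_k\in D_n$. Hence $v_k\to\bar z$. ■

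**Remark 3.5** (Comparisons with other variational principles). The iteration above is that of Borwein and Preiss [3]; see [16] for versions with gauge-type functions. Those functions control the distance between points, whereas $\omega$ vanishes on all of $-\Theta$. Lemma 3.3(ii) and the choice (4) make up for this. Supporting nonconvex sets by increasing sublinear functions, for Bishop–Phelps cones, was studied in [13].

Normality is necessary in Theorem 3.4. Indeed, (b) for $A=\Theta$ forces $\bar z=0$, and then $0\le a_k\le b_k\to0$ implies $a_k\to0$.

## 4. Fermat rules on the upper image

The first result lifts a regular normal to $V$ to a critical sequence. The point of $V$ need not be attained by $F$.

**Theorem 4.1** (Fuzzy Fermat rule with a prescribed limit multiplier). *Let $F$ be epiclosed, let $\bar z\in V$, and let $0\neq-\bar z^*\in\widehat N(\bar z;V)$. For every sequence $(u_k,w_k)\in\operatorname{epi}F$ with $w_k\to\bar z$ there is a $\bar z^*$-critical sequence $(x_k,v_k)$ such that*
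$$p(v_k-\bar z)\to0\qquad\text{and}\qquad\frac{\|x_k-u_k\|}{1+\|u_k\|}\to0.\tag{5}$$

*Proof.* Lemma 2.2 gives $\bar z^*\in\Theta^+$. Put $r_k:=\|w_k-\bar z\|^{1/2}+1/k$ and
$$\varepsilon_k:=\sup\{\langle\bar z^*,w_k-z\rangle\mid z\in V,\ \|z-w_k\|\le r_k\}\ge0.$$
We have $\|w_k-\bar z\|\le r_k^2$, and the points $z$ in this supremum satisfy $\|z-\bar z\|\le r_k+r_k^2$. The definition of a regular normal therefore gives $\varepsilon_k/r_k\to0$.

Let $t_k:=(\varepsilon_k/r_k)^{1/2}+1/k$. It suffices to consider $k$ so large that $t_k<1$ and $r_k\le1$. Apply Lemma 2.3 to $A=\operatorname{epi}F$, $g=\bar z^*$ and $(u_k,w_k)$, with
$$r=r_k,\qquad\varepsilon=t_k^2r_k,\qquad b=t_k,\qquad a=\eta=\frac{t_k}{1+\|u_k\|}.$$
We obtain $(x_k,z_k)\in\operatorname{epi}F$ and $x_k^*\in\widehat\partial F(x_k,z_k)(z_k^*)$ such that
$$\|x_k-u_k\|\le2t_k(1+\|u_k\|),\qquad\|z_k-w_k\|\le2t_k,$$
$$\|x_k^*\|\le\frac{2t_k}{1+\|u_k\|},\qquad\|z_k^*-\bar z^*\|\le2t_k.$$
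Since $1+\|x_k\|\le3(1+\|u_k\|)$, condition (2) holds. Choose $v_k\in F(x_k)$ with $v_k\le z_k$. Then $x_k^*\in\widehat\partial F(x_k,v_k)(z_k^*)$ by Lemma 2.2, and $p(v_k-\bar z)\le\|z_k-\bar z\|\to0$. ■

We call $F$ *proper at* $\bar z\in V$ if $\{u_k\}$ has a convergent subsequence whenever $(u_k,w_k)\in\operatorname{epi}F$ and $w_k\to\bar z$. For epiclosed $F$, this implies that $\operatorname{lev}(F;\bar z)$ is nonempty and compact.

**Theorem 4.2** (Attainment and the exact Fermat rule). *Let $F$ be epiclosed, let $\bar z\in V$, and let $0\ne-\bar z^*\in\widehat N(\bar z;V)$. Assume one of the following:*

(a) $\bar z^*\in\mathcal P(F)$;

(b) *$\bar z^*\in\mathcal P_0(F)$, and*
$$\big[v_k\in V,\ \ p(v_k-\bar z)\to0\big]\ \Longrightarrow\ v_k\to\bar z.\tag{6}$$

*Then $F$ is proper at $\bar z$. Every $(x,v)\in\operatorname{gph}F$ with $v\le\bar z$ is stationary with multiplier $\bar z^*$, and is a weak minimizer if $\Theta$ is solid.*

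*Proof.* Let $(u_k,w_k)\in\operatorname{epi}F$ with $w_k\to\bar z$, and take $(x_k,v_k)$ from Theorem 4.1. Under either assumption, a subsequence of $\{x_k\}$ converges. By (5), $\{u_k\}$ is bounded along that subsequence, and hence converges along it as well. This proves properness.

Let $v\in F(x)$ with $v\le\bar z$. Lemma 2.2 gives $-\bar z^*\in\widehat N(v;V)$. Since $\operatorname{epi}F\subset X\times V$, we get $(0,-\bar z^*)\in\widehat N((x,v);\operatorname{epi}F)$, which is stationarity. If some $z\in F(X)$ belonged to $v-\operatorname{int}\Theta$, then $v\in z+\operatorname{int}\Theta\subset\operatorname{int}V$. This is impossible because $V$ has a nonzero regular normal at $v$. ■

**Remark 4.3** (Comparisons with other Fermat rules). Theorem 4.1 uses the familiar technique of fuzzy estimates for marginal functions; see [4, 18]. Necessary conditions along minimizing sequences are also the subject of the sequential extremal principle [8]. The feature needed here is that the multipliers converge in norm to a given nonzero limit. Property (6) is known in vector optimization as strict efficiency in the sense of Bednarczuk.

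## 5. Existence of stationary Pareto minimizers

The following lemma passes from a compact level set to a Pareto minimizer. Its proof uses the ordering argument of Brézis and Browder [5]. Related Weierstrass theorems are given in [11, 19].

**Lemma 5.1** (Minimizers in a compact level set). *Let $F$ be epiclosed and satisfy limiting monotonicity. If $K:=\operatorname{lev}(F;\bar z)$ is nonempty and compact, then $F$ has a Pareto minimizer $(\bar x,\bar v)$ with $\bar v\le\bar z$.*

*Proof.* Let $P:=F(X)\cap(\bar z-\Theta)$. For $z\in P$, the set $L(z):=\operatorname{lev}(F;z)$ is a nonempty closed subset of $K$. Take a dense sequence $\{y_j\}$ in $K$ and define the bounded function
$$\psi(z):=\sum_{j\ge1}2^{-j}\operatorname{dist}(y_j,L(z)),\qquad z\in P.$$
If $z'\le z$ in $P$, then $\psi(z')\ge\psi(z)$, with equality only if $L(z')=L(z)$.

Starting from any $z_1\in P$, choose $z_{n+1}\in P$ with $z_{n+1}\le z_n$ and
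$$\psi(z_{n+1})\ge\sup\{\psi(z)\mid z\in P,\ z\le z_n\}-1/n.$$
Write $z_n\in F(x_n)$ with $x_n\in K$. A subsequence of $\{x_n\}$ converges to some $\bar x\in K$. Limiting monotonicity gives a Pareto minimal point $\bar v$ of $F(\bar x)$ lying below the corresponding $z_n$, and hence below all of them.

Let $z\in F(X)$ with $z\le\bar v$. Then $\psi(z)\le\psi(z_{n+1})+1/n\le\psi(\bar v)+1/n$ for every $n$. It follows that $L(z)=L(\bar v)\ni\bar x$, so some $v\in F(\bar x)$ satisfies $v\le z\le\bar v$. Minimality of $\bar v$ in $F(\bar x)$ yields $\bar v\le v\le z$. ■

**Theorem 5.2** (Existence of minimizers for general ordering cones). *Let $X$ and $Z$ be Asplund, let $\Theta$ be a closed convex cone that is not a subspace, and let $F$ be epiclosed.*

(i) *Let $z_0^*\in\Theta^+$ be bounded below on $F(X)$, and let $0<\varepsilon<\|z_0^*\|$. If*
$$\Theta^+\cap(z_0^*+\varepsilon\mathbb B^*)\subset\mathcal P(F),$$
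*then $F$ has a stationary pair with a multiplier in $\Theta^+\cap(z_0^*+\varepsilon\mathbb B^*)$.*

(ii) *If $\mathcal P(F)=\Theta^+\setminus\{0\}$ and $V\ne Z$, then $F$ has a stationary pair. Moreover, $\operatorname{lev}(F;z)$ is nonempty and compact for all $z$ in a dense $G_\delta$ subset of $\operatorname{bd}V$.*

(iii) *If $\mathcal P(F)=\Theta^+\setminus\{0\}$ and $F$ is quasibounded, then there is a family of stationary pairs whose set $S$ of values satisfies $\operatorname{cl}(S+\Theta)=V$.*

*In each assertion, the stationary pairs can be chosen to be weak minimizers if $\Theta$ is solid, and to be Pareto minimizers if $F$ satisfies limiting monotonicity.*

*Proof.* Suppose that $\bar z\in V$ has a regular normal $-\bar z^*$ with $\bar z^*\in\mathcal P(F)$. By Theorem 4.2, $F$ is proper at $\bar z$, and there is a pair $(\bar x,\bar v)$ with $\bar v\le\bar z$ that is stationary with multiplier $\bar z^*$. It is a weak minimizer if $\Theta$ is solid. Under limiting monotonicity, Lemma 5.1 allows us to choose it to be a Pareto minimizer. It remains to find suitable points $\bar z$.

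(i) The functional $z_0^*$ is bounded below on $V$. Apply Lemma 2.3 to $\{0\}\times V\subset\{0\}\times Z$ with $g=z_0^*$, $r=\infty$ and $b=\eta=\varepsilon/2$, starting from any approximate minimizer. This gives $\bar z\in V$ and $-\bar z^*\in\widehat N(\bar z;V)$ with $\|\bar z^*-z_0^*\|\le\varepsilon$. Lemma 2.2 gives $\bar z^*\in\Theta^+$, and so $\bar z^*\in\mathcal P(F)$.

(ii) Since $\emptyset\ne V\ne Z$, the boundary of $V$ is nonempty. The points with a nonzero regular normal are dense in it, and the first paragraph applies to each of them.

It remains to show that the points of $V$ at which $F$ is proper form a $G_\delta$ subset of $V$. Let $G_n$ be the open set of those $z\in Z$ for which, for some $r>0$, the set
$$\bigcup_{\|w-z\|<r}\operatorname{lev}(F;w)\tag{7}$$
is covered by finitely many balls of radius $1/n$. If $z\in V\cap\bigcap_nG_n$, every sequence $\{u_k\}$ in the definition of properness is totally bounded, so $F$ is proper at $z$. Conversely, if $F$ is proper at $z$, then for small $r$ the set (7) lies within distance $1/(2n)$ of the compact set $\operatorname{lev}(F;z)$. Hence $z\in G_n$.

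(iii) Fix $e\in\Theta\setminus(-\Theta)$. By separation there is $z^*\in\Theta^+$ with $\langle z^*,e\rangle>0$, and $z^*$ is bounded below on $V$. Thus, for each $z\in V$, there is a largest $t\ge0$ with $z-te\in V$. This point lies in $\operatorname{bd}V$.

Choose points $\bar z_j\to z-te$ at which $V$ has nonzero regular normals. The first paragraph gives pairs $(\bar x_j,\bar v_j)$ of the required kind with $\bar v_j\le\bar z_j$. Then $\bar z_j+te\in\bar v_j+\Theta$ and $\bar z_j+te\to z$. Collecting these pairs over all $z\in V$ gives $V\subset\operatorname{cl}(S+\Theta)$. The reverse inclusion is clear. ■

By (3), assertion (iii) contains [2, Theorem 5.1]. For solid cones, quasiboundedness can be replaced by a condition that is also necessary.

**Corollary 5.3** (Criterion for the existence of weak minimizers). *Let $\Theta$ be solid, let $F$ be epiclosed, and let $\mathcal P(F)=\Theta^+\setminus\{0\}$. Then $F$ has a weak minimizer if and only if $F(X)+\Theta\ne Z$.*

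*Proof.* If $V=Z$, then for every $z$ the open set $z-\operatorname{int}\Theta$ meets $F(X)+\Theta$, and hence meets $F(X)$. In this case $F(X)+\Theta=Z$ and there is no weak minimizer. If $V\ne Z$, apply Theorem 5.2(ii). ■

For normal cones in reflexive spaces, fewer sequences need to be tested and the conclusion is stronger. We call a Pareto minimizer $(\bar x,\bar z)$ *well posed* if every sequence $(x_k,v_k)\in\operatorname{gph}F$ with $p(v_k-\bar z)\to0$ has a subsequence converging in norm to a pair $(x,\bar z)\in\operatorname{gph}F$.

**Theorem 5.4** (Existence of Pareto minimizers for normal cones). *Let $X$ be Asplund, let $Z$ be reflexive, and let $\Theta\neq\{0\}$ be a closed convex normal cone. Let $F$ be epiclosed and quasibounded. Fix $z_0^*\in\Theta^+$ that does not vanish identically on $\Theta$.*

(i) *If, for some $\varepsilon>0$,*
$$W_\varepsilon:=z_0^*+(\Theta^+\cap\varepsilon\mathbb B^*)\subset\mathcal P_0(F),$$
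*then $F$ has a well-posed Pareto minimizer that is stationary with a multiplier in $W_\varepsilon$.*

(ii) *If $W:=\bigcup_{\delta>0}(\delta z_0^*+\Theta^+)\subset\mathcal P_0(F)$, then $\operatorname{cl}(S+\Theta)=V$, where $S$ is the set of values of the well-posed Pareto minimizers that are stationary with a multiplier in $W$.*

*Proof.* The set $V$ is closed and quasibounded. The assumption on $z_0^*$ ensures that $0\notin W$.

(i) Apply Theorem 3.4 to $A=V$ and $g_0=z_0^*$. We obtain $g=z_0^*+h$ and its minimizer $\bar z\in V$. The functional $\bar z^*:=\nabla g(\bar z)$ belongs to $W_\varepsilon$, since $h$ is increasing and $\varepsilon$-Lipschitz. Minimality gives $-\bar z^*\in\widehat N(\bar z;V)$.

Next we verify (6). If $v_k\in V$ and $p(v_k-\bar z)\to0$, then $v_k\le\bar z+a_k$ for some $a_k\to0$. Therefore
$$g(\bar z)\le g(v_k)\le g(\bar z+a_k)\to g(\bar z).$$
So $\{v_k\}$ is a minimizing sequence, and $v_k\to\bar z$. Taking constant sequences also gives $V\cap(\bar z-\Theta)=\{\bar z\}$.

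By Theorem 4.2(b), $F$ is proper at $\bar z$, so $\operatorname{lev}(F;\bar z)\neq\emptyset$. For every $\bar x$ in this level set, the last equality shows that $\bar z\in F(\bar x)$ and that $(\bar x,\bar z)$ is a Pareto minimizer. It is stationary with multiplier $\bar z^*$ by Theorem 4.2. It is well posed by (6), properness and epiclosedness.

(ii) This assertion is unaffected by equivalent renorming, so we may assume that the norm of $Z$ is Fréchet smooth. Given $z\in V$ and $\delta>0$, apply Theorem 3.4 with $A=V$, $\varepsilon=\delta$ and
$$g_0:=\delta z_0^*+\omega(\cdot-z).$$
The resulting multiplier $\nabla(g_0+h)(\bar z)$ lies in $\delta z_0^*+\Theta^+$, so the proof of (i) gives $\bar z\in S$. The inequality $g_0(\bar z)\le g_0(z)+\delta$ yields
$$\omega(\bar z-z)\le\delta\Big(1+\langle z_0^*,z\rangle-\inf_Vz_0^*\Big).$$
Hence $\operatorname{dist}(z,\bar z+\Theta)=p(\bar z-z)\to0$ as $\delta\downarrow0$. ■

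**Remark 5.5** (Comparisons with other existence results). The existence theorems of [1, 2] give weak or relative minimizers. They assume limiting monotonicity, or a stronger form of it, and compactness for arbitrary unit multipliers. Theorems 5.2 and 5.4 give Pareto minimizers under weaker compactness conditions and need no interior of any kind. Unlike [2, Theorem 4.1], they obtain the exact Fermat rule without SNC assumptions, although only at the minimizers constructed.

The finite-dimensional criteria of [14, 15] restrict the Palais–Smale condition to a sublevel set. This is a different localization, and we do not claim to contain those criteria. When $\dim Z<\infty$, unit multipliers always have a convergent subsequence. The gain from requiring their convergence is thus specific to infinite-dimensional image spaces.

## 6. Scope of the compactness conditions

We now show that the earlier condition restricts the ordering cone. The argument is related to the scalar fact that the Palais–Smale condition and boundedness from below imply coercivity [6].

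**Theorem 6.1** (Cones compatible with the subdifferential Palais–Smale condition). *Let $F$ be epiclosed and quasibounded, and let it satisfy the condition of Definition 3.1(iv).*

(i) *If $\operatorname{dom}F$ is unbounded, then $\operatorname{int}\Theta\ne\emptyset$.*

(ii) *Suppose that $\operatorname{dom}F$ is not relatively compact and that $F(K)$ is relatively compact for each compact $K\subset X$. Then $\Theta$ is SNC at the origin, that is, every weak\*-null sequence in $\Theta^+$ is norm-null.*

*Proof. Step 1.* Let $(u,w)\in\operatorname{epi}F$ and $c,\rho>0$ satisfy
$$\|x^*\|\ge c\quad\text{whenever }\|x-u\|<\rho,\ v\in F(x),\ x^*\in\widehat\partial F(x,v).\tag{8}$$
We claim that $w+(c\rho/4)\mathbb B\subset V$. This is a form of the coderivative criterion for openness [18, Chapter 4], and we include its proof.

By Lemma 2.2 and homogeneity, $\|x^*\|\ge c\|z^*\|$ for every $(x^*,-z^*)\in\widehat N((x,z);\operatorname{epi}F)$ with $\|x-u\|<\rho$. Suppose that $y\notin V$ and $\|y-w\|\le c\rho/4$. Apply Lemma 2.3 to $\operatorname{epi}F$ with
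$$g=\|\cdot-y\|,\qquad\varepsilon=c\rho/4,\qquad a=c/2,\qquad b=1/4,\qquad r=\infty,$$
and $\eta<\min\{\rho/2,\operatorname{dist}(y,V)\}$. The resulting points satisfy $\|x-u\|<\rho$ and $z'\ne y$. All elements of $\partial g(z')$ then have norm one, and so
$$c(3/4-\eta)\le c\|z^*\|\le\|x^*\|\le c/2+\eta.$$
This is false for small $\eta$, which proves the claim.

*Step 2. Proof of* (i). There are $c,R>0$ such that $\|x^*\|\ge c$ whenever $\|x\|>R$, $v\in F(x)$ and $x^*\in\widehat\partial F(x,v)$. Otherwise the Palais–Smale condition would fail along a sequence with $\|x_k\|\to\infty$. Thus (8) holds with $\rho=\|u\|-R$ for each $u\in\operatorname{dom}F$ with $\|u\|>R$. By Step 1, $V$ contains balls of arbitrarily large radius.

Choose $L$ with $F(X)\subset L\mathbb B+\Theta$, and then $w$ with $w+(L+1)\mathbb B\subset V$. For every $z^*\in\Theta^+$,
$$\langle z^*,w\rangle-(L+1)\|z^*\|\ge\inf_Vz^*\ge-L\|z^*\|.$$
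Hence every $z^*\in\Theta^+$ is nonnegative on $w+\mathbb B$. The bipolar theorem gives $w+\mathbb B\subset\Theta$.

*Step 3. Proof of* (ii). Let $K$ be the set of limits of convergent sequences $\{x_k\}$ that admit $v_k\in F(x_k)$ and $x_k^*\in\widehat\partial F(x_k,v_k)$ with $\|x_k^*\|\to0$. The Palais–Smale condition and a diagonal choice show that $K$ is compact. It contains the first component of each stationary pair. By (3) and Theorem 5.2(iii),
$$V=\operatorname{cl}(F(K)+\Theta).$$

Pick $u\in\operatorname{dom}F\setminus K$ and $w\in F(u)$. By the definition of $K$, (8) holds for some $c,\rho>0$. Thus $w+2r\mathbb B\subset V$ for some $r>0$. Cover $F(K)$ by balls of radius $r$ with centers $c_1,\dots,c_m$. For $z^*\in\Theta^+$,
$$\langle z^*,w\rangle-2r\|z^*\|\ge\inf_Vz^*\ge\min_j\langle z^*,c_j\rangle-r\|z^*\|.$$
Therefore $r\|z^*\|\le\max_j\langle z^*,w-c_j\rangle$, which proves the assertion. ■

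The positive cones of $\ell^q$ and $L^q[0,1]$, $1<q<\infty$, are neither solid nor SNC. So a continuous quasibounded function from a closed noncompact set into one of these spaces never satisfies Definition 3.1(iv). It may nevertheless satisfy our condition for all multipliers.

**Example 6.2** (The new condition is strictly weaker). Let $X=Z=\ell^2$ and $\Theta=\ell^2_+$, with unit vectors $e_n$. Put $d:=(2^{-n})_{n\ge1}$, define the diagonal operator $T$ by $Te_n:=2^{-n}e_n$, and let
$$f(x):=(\|x\|^2-1)^2d+Tx.$$
This mapping is smooth. It satisfies $f(x)\ge-2d$, because $(r^2-1)^2-r\ge-2$ for $r\ge0$.

Let $\bar z^*\in\Theta^+\setminus\{0\}$. By (1), a $\bar z^*$-critical sequence satisfies
$$4\langle z_k^*,d\rangle(\|x_k\|^2-1)x_k+Tz_k^*\to0.$$
Since $\langle\bar z^*,d\rangle>0$ and $T\bar z^*\ne0$, the vectors $(\|x_k\|^2-1)x_k$ converge to a nonzero limit. The numbers $\|x_k\|^2-1$ are then bounded and eventually stay away from zero, so $\{x_k\}$ has a convergent subsequence. Hence $\mathcal P(f)=\Theta^+\setminus\{0\}$.

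Let $\tau>1$ be the unique minimizer of $(r^2-1)^2-r$ on $[0,\infty)$. The point $-\tau e_n$ is the unique minimizer of the $n$th coordinate of $f$. It is therefore a Pareto minimizer, and it is stationary with multiplier $e_n$. These points have no convergent subsequence, although their values converge in norm to $(\tau^2-1)^2d$. Thus the earlier condition fails even if one requires the values to converge, weights the subgradients, or normalizes the multipliers differently.

The next example shows that $z_k^*\to\bar z^*$ cannot be replaced by $z_k^*=\bar z^*$ in Theorem 5.2, even under all the other hypotheses of [2, Theorem 5.1].

**Example 6.3** (Constant multipliers do not suffice). Keep $T$ as above, and choose a unit vector $y\in\ell^2\setminus T(\ell^2)$. Let $X=\mathbb R$, $Z=\ell^2\times\mathbb R$ and $\Theta:=\{(h,t)\mid t\ge\|Th\|\}$. This cone is pointed and solid. Define
$$g_n(h):=\sqrt{1+\|Th-y/n\|^2}+2/n,\qquad n=1,2,\dots$$
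Set $F(n):=\operatorname{gph}g_n$, and $F(x):=\emptyset$ at all other points.

For $h\ne h'$ we have $|g_n(h)-g_n(h')|<\|T(h-h')\|$. Hence $F(n)+\Theta=\operatorname{epi}g_n$, and distinct points of $F(n)$ are incomparable. It follows that $F$ is epiclosed and satisfies limiting monotonicity. Also $F(X)\subset\Theta$. Since $g_{n+1}<g_n$ everywhere, $F$ has no weak minimizer.

Suppose that $z^*\ne0$ and $\widehat\partial F(n,(h,g_n(h)))(z^*)\ne\emptyset$. Then
$$z^*=\lambda(-T\xi,1),\qquad\lambda>0,\qquad\xi=\frac{Th-y/n}{\sqrt{1+\|Th-y/n\|^2}}.$$
Since $T$ is injective, $z^*$ determines $\xi$ and hence $Th-y/n$. Since $y\notin T(\ell^2)$, it also determines $n$. Thus $\{x_k\}$ is constant along every critical sequence with a constant multiplier.

**Remark 6.4** (On the Asplund assumptions). Corollary 5.3 fails for every non-Asplund Banach space in either position. Such a space has an equivalent norm $|\cdot|$ that is nowhere Fréchet differentiable [9, Section I.5], and then $-|\cdot|$ has no regular subgradients.

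If $X$ is not Asplund, take $Z=\mathbb R$, $\Theta=\mathbb R_+$ and $F(x)=\{\exp(-|x|)\}$. If $Z$ is not Asplund, write $Z=H\times\mathbb R$, choose such a norm on $H$, and take
$$X=\mathbb R,\qquad\Theta=\{(h,t)\mid t\ge2|h|\},\qquad F(x)=\{(h,e^{-x}-|h|)\mid h\in H\}.$$
In both cases $\operatorname{epi}F$ is the epigraph of a locally Lipschitz function with no regular subgradients. It has no nonzero regular normals, so $\mathcal P(F)=\Theta^+\setminus\{0\}$. However, $F(X)+\Theta$ is an open proper subset of $Z$, so there is no weak minimizer.

## 7. Applications to constrained problems

Problem (CP) is problem (P) for the restriction of $F$ to $\Omega$. We state one consequence of Theorem 5.4 for a continuum of criteria.

**Corollary 7.1** (Pareto minimizers with weights bounded away from zero). *Let $D\subset\mathbb R^N$ be nonempty, open and bounded, and let $1<q<\infty$ with conjugate exponent $q'$. Order $L^q(D)$ by its positive cone. Let $f\colon X\to L^q(D)$ be Fréchet differentiable and quasibounded on a nonempty closed set $\Omega\subset X$. Assume that $\{x_k\}\subset\Omega$ has a convergent subsequence whenever $\{f(x_k)\}$ converges in $L^q$ and*
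$$\operatorname{dist}\big(0,\nabla f(x_k)^*w_k+\widehat N(x_k;\Omega)\big)\to0\tag{9}$$
*for some $w_k\to w$ in $L^{q'}$ with $w\ge1$ a.e. Then for each $\varepsilon>0$ there are a Pareto minimizer $\bar x$ of $f$ on $\Omega$ and $w\in L^{q'}$ such that*
$$w\ge1\ \text{a.e.},\qquad\|w-1\|_{q'}\le\varepsilon,\qquad0\in\nabla f(\bar x)^*w+\widehat N(\bar x;\Omega).$$

*Proof.* Apply Theorem 5.4(i) to $f_\Omega$ with $z_0^*\equiv1$, and use (1). ■

The final example uses both restrictions on the test sequences. Convergence of the values excludes concentration, and convergence of the multipliers to a strictly positive limit excludes oscillation.

**Example 7.2** (Energy densities under a critical Sobolev constraint). Let $N\ge5$, $s:=4N/(N-4)$, $X:=W_0^{1,4}(D)$ and $q=2$. Consider
$$f(u):=|\nabla u|^2,\qquad\Omega:=\Big\{u\in X\ \Big|\ \int_D|u|^s=1\Big\}.$$
The set $\Omega$ is a closed $C^1$ hypersurface with $\widehat N(u;\Omega)=\mathbb R\,|u|^{s-2}u$. It is unbounded, so the subdifferential Palais–Smale condition fails by Theorem 6.1(i).

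No strictly positive linear scalarization has a solution. To see this, fix $\xi_0\in D$ and $\varphi\in C_c^\infty(\mathbb R^N)$ with $\|\varphi\|_s=1$. For large $k$, the functions $k^{(N-4)/4}\varphi(k(\cdot-\xi_0))$ lie in $\Omega$. Their gradients have constant $L^4$ norm and shrinking supports. Hence $\inf_\Omega\int w|\nabla u|^2=0$ for every $w\in L^2_+$, and this infimum is not attained if $w>0$ a.e.

We now verify the hypothesis of Corollary 7.1 for a sequence $\{u_k\}$. Since $|\nabla u_k|^2$ converges in $L^2$, the functions $|\nabla u_k|^4$ are uniformly integrable. Along a subsequence, $u_k\to u$ weakly in $X$ and almost everywhere. The Sobolev inequality gives
$$\|(|u_k|-M)^+\|_s\le C\|\nabla u_k\|_{L^4(\{|u_k|>M\})}.$$
The set $\{|u_k|>M\}$ has measure at most $M^{-s}$, so the right side tends to zero as $M\to\infty$, uniformly in $k$. By Vitali's theorem, $u_k\to u$ in $L^s$.

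By (9), there are numbers $\lambda_k$ such that the functionals
$$\phi\longmapsto\int_Dw_k\nabla u_k\cdot\nabla\phi-\lambda_k\int_D|u_k|^{s-2}u_k\,\phi$$
tend to zero in $X^*$. Testing with $u_k$ shows that $\{\lambda_k\}$ is bounded. Testing with $u_k-u$ then gives $\int w_k\nabla u_k\cdot\nabla(u_k-u)\to0$. Here $w_k$ may be replaced by $w$, because $w_k\to w$ in $L^2$. Since $w\nabla u\in L^{4/3}$, weak convergence gives $\int w\nabla u\cdot\nabla(u_k-u)\to0$. Consequently,
$$\int_D|\nabla(u_k-u)|^2\le\int_Dw\,|\nabla(u_k-u)|^2\to0.$$
A second application of Vitali's theorem shows that $u_k\to u$ in $X$.

Thus, for every $\varepsilon>0$, there is a Pareto minimizer $\bar u\in\Omega$ that solves
$$-\operatorname{div}(w\nabla\bar u)=\lambda|\bar u|^{s-2}\bar u\quad\text{in }X^*$$
for some $w\ge1$ with $\|w-1\|_2\le\varepsilon$, where $\lambda=\int_Dw|\nabla\bar u|^2>0$.
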